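\documentclass[11pt,a4paper]{article}
\usepackage{fullpage,amsthm,amssymb,amsmath}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}\newtheorem{definition}[theorem]{Definition}
\newcommand{\eps}{\varepsilon}\newcommand{\g}{\gamma}\newcommand{\f}{\varphi}

\begin{document}
\title{Converting Between Discrete and Smooth\\ Curvature-Constrained Paths}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A \emph{discrete curvature-constrained path} is, roughly, a polygonal path that turns by at most $\theta=2\pi/n$ per edge of length $\ell=2\sin\frac\theta2$. Every smooth path with turning radius 1 can be discretized into such a path [Eriksson-Bique, Kirkpatrick, and Polishchuk, 2012].

We determine how far this radius can be lowered, and whether the conversion can be reversed, for large $n$ and for deterministic rules that see a length $H$ of their input ahead. With $H=O(\ell)$ and error $O(\ell^2)$, one can discretize paths with turning radius $\cos^2\frac\theta4$, and smooth discrete paths to turning radius $\cos\frac\theta2$. Both radii are sharp. Passing either by a fixed multiple of $\theta^2$ forces an error $\Omega(\pi-H)$ for every fixed $H<\pi$, however fine the discretization. So with such a lookahead no radius allows accurate conversion in both directions. For smoothing to radius 1 the optimal error is $\Theta(\ell+\max\{\pi-H,0\})$, and with unlimited lookahead it is $(\frac12+o(1))\ell$.
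\end{abstract}

\section{Introduction}
Routes are often planned as polygonal paths and then traveled along smooth ones. Eriksson-Bique, Kirkpatrick and Polishchuk \cite{ekp} proposed a polygonal model of bounded curvature, motivated by flight plans whose turns are left to the pilot. They tied it to the smooth model by a discretization lemma \cite[Lemma~6.4]{ekp}: sampling a path of curvature at most 1 at arclength steps $\theta$ gives a feasible polygonal path.

Can the same polygonal paths follow more sharply turning smooth paths? And can a pilot follow every feasible plan, deciding each turn from the next few waypoints? We answer both questions with matching upper and lower bounds.

\paragraph{The two models}
Let $n$ be a sufficiently large integer, and put
\[\theta=2\pi/n,\qquad \ell=2\sin\tfrac\theta2,\qquad r=\cos\tfrac\theta2 .\]
An edge of a plane polygonal path is \emph{short} if its length is below $\ell$. It is an \emph{inflection} edge if the path turns opposite ways at its ends. Vertices with zero turn are ignored.

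\begin{definition}[\cite{ekp}]
A polygonal path is a \emph{discrete curvature-constrained path} (briefly, a \emph{discrete path}) if each turn is at most $\theta$, short edges are never adjacent, and the two turns at the ends of a short non-inflection edge add up to at most $\theta$.
\end{definition}

Thus the directions of any short edge and its neighbors fit in an interval of length $\theta$. A \emph{discrete circle} is a regular $n$-gon with side $\ell$. It has inradius $r$ and circumradius 1.

A $C^1$ path is \emph{$b$-admissible}, or has \emph{turning radius} $b$, if its heading (tangent angle) is a $\frac1b$-Lipschitz function of arclength. \emph{Admissible} means 1-admissible. We compare discrete paths with smooth paths of turning radius
\[\rho_\tau=r+\tau(1-r),\qquad 0\le\tau\le1 .\]
The discretization lemma of \cite{ekp} concerns $\tau=1$.

\paragraph{Rules and lookahead}
To avoid end effects, input paths are parameterized by arclength, called \emph{time}, on $[0,\infty)$. A finite path can always be prolonged by a ray.

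\begin{definition}
A \emph{rule} assigns to each input $P$ a continuous map $F_P:[0,\infty)\to\mathbb R^2$ that moves forward along an output path, at any speed and possibly with pauses. Its \emph{error} is $\sup_{P,s}|F_P(s)-P(s)|$. It has \emph{lookahead} $H$ if, for every $s$, the map $F_P$ on $[0,s]$ is determined by $P$ on $[0,s+H]$.
\end{definition}

Rules are deterministic, but their memory and computation are unrestricted, and the initial point and heading of the output are free. For $H=\infty$ we are simply asking for an output close to the input in Fr\'echet distance.

Let $D_\tau(H)$ be the infimum of the errors of rules with lookahead $H$ that \emph{discretize}, i.e., turn $\rho_\tau$-admissible paths into discrete paths. Let $S_\tau(H)$ be the same for rules that \emph{smooth} discrete paths into $\rho_\tau$-admissible ones. For fixed $\tau$, fixed $0<H<\pi$ and large $n$, Theorems~\ref{thm:D} and~\ref{thm:S} give the following.
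\[
\begin{array}{c|ccc}
 & \tau=0 & 0<\tau<\frac12 & \frac12\le\tau\le1\\[2pt]\hline
D_\tau(H) & \Theta(\pi-H) & \Theta(\pi-H) & O(\ell^2)\\
S_\tau(H) & O(\ell^2) & \Theta(\pi-H) & \Theta(\pi-H)
\end{array}
\]
After rescaling to unit turning radius, the first row says that the edge length $2\sin\frac\theta2$ can be raised to $4\tan\frac\theta4$, and that this is optimal up to $o(\theta^3)$ for such lookaheads. The second row says that in the normalization of \cite{ekp} a pilot must see about half a circle ahead, some $n/2$ waypoints, for the error to vanish as $n\to\infty$. We show that half a circle is enough, and that even a pilot who knows the whole plan may be forced $(\frac12-o(1))\ell$ away from it.

\subsection{Related work}
Bounded-curvature paths were studied by Dubins \cite{dubins}, and later by optimal control \cite{bcl,st}. The closest work to ours is \cite{ekp}, which converts in one direction and at one radius. Its discretization also keeps the end configurations and does not increase length; we do not require these properties. Arias-Castro and Le Gouic \cite{acg} approximate curvature-constrained distances using another discrete curvature. Rounding corners by inscribed arcs is standard when the edges are long enough for the arcs to fit \cite{dps}. Guarantees for path tracking usually assume that the reference path turns no more sharply than the vehicle can \cite{xy}. We know of no earlier lower bound for converting between the two models.

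We borrow several tools. The extremal segments of Section~\ref{sec:tube} are those of greedy minimum-link algorithms \cite{ii,suri}. Lemma~\ref{lem:apart}(1) belongs to a standard family of facts about tangent circles, going back to \cite{dubins}. Alternating half-circles, and the insertion (``grafting'') of segments, are prominent in the work of Saldanha and Z\"uhlke on spaces of curves \cite{sz1,sz2}. Lemma~\ref{lem:regular} is a form of the maximum principle, whose exceptional paths are the known abnormal extremals \cite{st}. We prove all the versions that we need.

\subsection{Our approach}
Section~\ref{sec:local} gives the two rules with lookahead $O(\ell)$. The new discretization bounces inside a thin tube instead of sampling the input.

The lower bounds, in Section~\ref{sec:chains}, use chains of tangent circles, each traversed through about half a turn. At every tangency the output is pushed forward along the chain by order $\theta^2$. It can recover by shifting its own circles sideways. But with lookahead below $\pi$ it must choose a shift before it sees where the half-turn ends, and an adversary then bends the chain so that the shift does harm.

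In Section~\ref{sec:freedom} we show that every long admissible path has a subpath of length at most about $\pi$ whose endpoint can be moved in every direction. This gives the matching upper bounds. The theorems are assembled in Section~\ref{sec:main}.

\section{Local conversions}\label{sec:local}
Write $e(\f)=(\cos\f,\sin\f)$ and $e^\perp(\f)=e(\f+\frac\pi2)$. At a point $\g$ with heading $\f$, a $b$-admissible path has \emph{left} and \emph{right centers} $\g\pm b\,e^\perp(\f)$. Both centers move in the direction $e(\f)$, at speeds $1\mp b\f'\in[0,2]$.

\subsection{Rounding the corners}
A \emph{station} of a discrete path is the midpoint of a straight subpath of length $\ell$. That subpath is a side of two discrete circles, the \emph{left} and \emph{right circles} at the station. Gaps between stations have length less than $2\ell$.

\begin{lemma}\label{lem:round}
There is a rule with lookahead $O(\ell)$ and error $O(\ell^2)$ that turns discrete paths into $r$-admissible paths. The output has speed $1+O(\theta^2)$, and passes every station at the same time and with the same heading as the input.
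\end{lemma}
\begin{proof}
Temporarily prolong the first edge backwards by $\ell$. We replace each gap between stations. A gap runs for $\ell/2$ in a direction $\f_1$, then possibly along a short edge of length $l$ and direction $\f_0$, and then for $\ell/2$ in a direction $\f_2$. Let $[\alpha,\beta]$ be the smallest interval containing these directions, so $0<\beta-\alpha\le\theta$.

An arc of radius $r$ from heading $\f$ to heading $\psi$ has chord $r\tan\frac{|\psi-\f|}2\,(e(\f)+e(\psi))$, and $r\tan\frac\theta2=\frac\ell2$. So if there is no short edge, the arc inscribed in the corner fits in the gap.

Otherwise, for $\psi\in[\alpha,\beta]$, subtract from the chord of the gap the chords of the arcs from $\f_1$ to $\psi$ and from $\psi$ to $\f_2$. With $t_i=r\tan\frac{|\psi-\f_i|}2\le\frac\ell2$, what remains is
\[V(\psi)=(\tfrac\ell2-t_1)e(\f_1)+l\,e(\f_0)+(\tfrac\ell2-t_2)e(\f_2)-(t_1+t_2)e(\psi).\]
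Let $G=V\cdot e^\perp(\psi)$. Since $V'$ is parallel to $e(\psi)$, we have $G'=-V\cdot e(\psi)$. Also $G(\alpha)\ge l\sin(\f_0-\alpha)\ge0$ and $G(\beta)\le l\sin(\f_0-\beta)\le0$, and these are not both zero. Hence $G$ has a zero with $G'\le0$: take the first zero if $G(\alpha)>0$, and the last otherwise. There $V$ is a non-negative multiple of $e(\psi)$, so the two arcs joined by the segment $V$ span the gap.

The gap and its replacement have all directions in $[\alpha,\beta]$. Matching points with equal projections on $e(\alpha)$ gives the stated error and speed.
\end{proof}

\subsection{Bouncing in a tube}\label{sec:tube}
Let $\g$ have turning radius $\rho_{1/2}=\frac{1+r}2=\cos^2\frac\theta4$, and prolong it backwards by a ray. Its \emph{tube} is swept by the normal \emph{cross-sections} that extend $\frac{1-r}2$ to each side. We always work in a piece of the tube of length $O(\ell)$, so distant self-overlaps play no role. With the $x$-axis along a heading, such a piece is the region between two $C^1$ graphs of slope $O(\theta)$: the left (upper) \emph{wall} and the right (lower) wall.

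The signed curvature of the left wall lies in $[-1,1/r]$, and that of the right wall in $[-1/r,1]$. Compare the walls with their tangent circles at a cross-section where $\g$ has centers $c^L,c^R$. The tube avoids the open disks of radius $r$ about $c^L$ and $c^R$. The left wall avoids the open unit disk about $c^R$, and the right wall avoids the one about $c^L$.

\begin{lemma}\label{lem:segments}
Consider a segment in the tube.
\begin{enumerate}
\item If it is tangent to one wall at a point, it is off the other wall at all distances less than $\ell/2$ from that point.
\item If its length is at least $\ell/2$, then at each cross-section it makes an angle at most $\theta/2$ with the tangent line of $\g$.
\end{enumerate}
\end{lemma}
\begin{proof}
(1) A tangent to the right wall touches the circle of radius $r$ about $c^R$. It stays in the open unit disk about $c^R$ for a distance $\sqrt{1-r^2}=\ell/2$ each way. The left wall is symmetric.

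(2) A point of the cross-section is at distances $\xi$ and $1+r-\xi$ from the centers, with $\xi\in[r,1]$. Take a line through it at an angle $\alpha\in(\frac\theta2,\frac\pi2]$ to the tangent. On opposite sides of the point it enters the two disks of radius $r$, after distances $f(\xi)$ and $f(1+r-\xi)$, where
\[f(\xi)=\xi\sin\alpha-\sqrt{r^2-\xi^2\cos^2\alpha}.\]
As $f$ is convex, these add up to at most $f(r)+f(1)=f(1)<\sqrt{1-r^2}=\ell/2$.
\end{proof}

Call a forward segment in the tube a \emph{leg} if its length is at least $\ell$.

\begin{lemma}\label{lem:step}
Let $v$ be a point of the right wall at which no leg starts. Then the tube contains a forward segment $vv'$ with $\ell/2\le|vv'|<\ell$, and a leg that starts on $vv'$ and turns strictly to the right of it.
\end{lemma}
\begin{proof}
Work in the piece $0\le x\le3\ell$, with $x(v)=0$. Let $vv'$ be a segment in the tube with $x(v')$ largest. Then $v'$ is on a wall. The segment is tangent to the opposite wall, possibly at $v$; otherwise a slight rotation about $v$ would let it go further. If $v'$ were on the right wall, Lemma~\ref{lem:segments}(1), applied on both sides of the tangency, would make $vv'$ a leg. So $v'$ is on the left wall, and $|vv'|\ge\ell/2$.

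Now consider segments in the tube that start on $vv'$, with direction between straight down and that of $vv'$, inclusive. Let $pp'$ be one with $x(p')$ largest. Leaving $v'$ steeply downwards shows that $x(p')>x(v')$. So $pp'$ is not vertical and, by the choice of $v'$, not parallel to $vv'$.

Suppose $|pp'|<\ell$. Then $p'$ is on a wall $W$. The segment also touches the other wall $W'$, or we could rotate it about $p$ and extend it. By Lemma~\ref{lem:segments}(1) it cannot touch $W,W',W$ in this order. Hence some point of it separates all contacts with $W'$ from all contacts with $W$, and $p\notin W$. Rotate slightly about that point, away from all contacts. The start $p$ slides along $vv'$ towards the endpoint on $W$, which is possible because $p\notin W$. The rotated segment can be extended beyond $x(p')$, a contradiction.
\end{proof}

\begin{lemma}\label{lem:tube}
There is a rule with lookahead $O(\ell)$ and error at most $\frac{1-r}2$ that turns $\rho_{1/2}$-admissible paths into discrete paths.
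\end{lemma}
\begin{proof}
Start at an end of the initial cross-section. From a point $v$ of a wall take a leg if there is one. Otherwise take the short edge $vp$ and then the leg given by Lemma~\ref{lem:step} or its mirror image. Prolong the leg as far as it stays in the tube, and repeat. Match each point to the time of its cross-section.

By Lemma~\ref{lem:segments}(2), applied to the legs and to the segments $vv'$, the matching is monotone and all turns are at most $\theta$. Short edges are not adjacent. At a vertex $v$ on the right wall the path turns left, strictly so because the incoming leg cannot be prolonged. It then turns right at $p$. The left wall is symmetric, so every internal short edge is an inflection edge.
\end{proof}

\section{Chains of circles}\label{sec:chains}
\subsection{Opposite circles keep apart}
\begin{lemma}\label{lem:apart}
The following statements and their mirror images hold.
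\begin{enumerate}
\item If the headings of a finite $b$-admissible path fit in an interval of length $\pi$, then its initial left center and final right center are at least $2b$ apart.
\item If the directions of a discrete path between two stations fit in an interval of length $\pi-\theta$, then a line weakly separates the left circle at the first station from the right circle at the second.
\end{enumerate}
\end{lemma}
\begin{proof}
Rotate so that the largest heading is $\pi/2$.

(1) The $x$-coordinates of both centers never decrease. When the heading is $\pi/2$, that of the right center exceeds that of the left center by $2b$.

(2) Let $f$ be an edge of direction $\pi/2$. We show that the first circle lies to the left of the line of $f$; reversing time then handles the second. This is clear if $f$ is the first edge.

Otherwise, carry the circle along the path as follows. Slide it along the current edge until the front vertex of its side reaches the end of the edge. If a short edge follows, translate the circle along it. Rotate about the front vertex until the next side lies on the next non-short edge, and repeat. The rotations are clockwise, since successive non-short edges differ in direction by at most $\theta$.

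The largest $x$-coordinate of the circle never decreases. This is clear for translations. During a rotation, let $\alpha\in[-\frac\pi2+\theta,\frac\pi2+\theta]$ be the direction of the side leaving the pivot. If $\alpha\ge\frac\pi2$, the pivot is a rightmost vertex. If not, a rightmost vertex is reached from the pivot along sides of directions $\alpha,\alpha+\theta,\dots$, the last of which is in $[\frac\pi2-\theta,\frac\pi2)$. The mean of these directions is non-negative. So that vertex is not below the pivot, and clockwise rotation does not move it left.

Stop when the front vertex arrives at the start of $f$. The side ending there has direction in $[\frac\pi2-\theta,\frac\pi2]$. So this vertex is rightmost, and it lies on the line of $f$.
\end{proof}

\subsection{Following a chain}
A \emph{chain} of radius $a$ is a smooth path along circles of radius $a$ with centers $c_0,c_1,\dots$, where $\lambda_j=(c_{j+1}-c_j)/2a$ is a unit vector. It follows circle $j$ through an angle $T_j=\pi-\beta_j$, and then passes to circle $j+1$, turning the other way. We always have $|\beta_j|\le\pi/10$.

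Suppose $a=r$ and all $T_j$ are multiples of $\theta$. Circumscribing discrete circles, with consecutive ones sharing a side, gives a discrete path. We call it the \emph{discrete chain}. Radial projection matches it to the chain with error $1-r$.

In \emph{frame $j$}, the origin is $c_j$ and arc $j$ is $a(-\cos u,\sin u)$, $0\le u\le T_j$. Negative $u$ refers to the end of the preceding arc. Consecutive frames have opposite orientations. In frame $j$ we have $\lambda_{j-1}=(1,0)$ and $\lambda_j=(\cos\beta_j,\sin\beta_j)$.

Let a $b$-admissible path $\g$ follow the chain with error at most $\eta$, where $a,b\in[r,1]$ and $\eta\ge1-r$ is small. In frame $j$, write its unit tangent as $(\sin\psi,\cos\psi)$, and its right center as
\[A=(q,p)=\g+b(\cos\psi,-\sin\psi).\]
The \emph{top} of arc $j$ is the first moment during this arc at which $\psi=\pi/2$.

\begin{lemma}\label{lem:follow}
With absolute constants, among them some $K\ge1$:
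\begin{enumerate}
\item The headings of $\g$ and the chain always differ by $O(\sqrt\eta)$. Hence $|A|=O(\sqrt\eta)$ during arc $j$.
\item From the start of arc $j$ to its top, $p$ does not decrease. At the top, $|p|\le K\eta$.
\item For $j\ge1$ and $|u|\le\pi/4$ we have $\psi\ge|u|-O(\eta)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(1) Take the next length $\sqrt\eta$ of the chain and the matched part of $\g$. The latter has diameter $O(\sqrt\eta)$, so the curvature bound gives it length $O(\sqrt\eta)$. The chord of each part is thus within an angle $O(\sqrt\eta)$ of its initial heading. The chords differ by a vector of length at most $2\eta$, and the first has length at least $\sqrt\eta/2$.

(2) The center moves along the tangent, and $\cos\psi\ge0$ until the top. At the top $u=\frac\pi2+O(\sqrt\eta)$, so $p=a\sin u-b+O(\eta)=O(\eta)$.

(3) For $0\le u\le\pi/4$, part (2) gives $b\sin\psi=\g_y-p\ge a\sin u-O(\eta)$, and the claim follows using (1). For negative $u$, reverse time and reflect in the point where the two arcs meet.
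\end{proof}

\subsection{Less than half a turn is not enough}
\begin{lemma}\label{lem:adversary}
Fix $\tau\in[0,1]$. There is $c>0$ such that whenever $0\le H<\pi$ and $\ell\le c(\pi-H)$,
\[S_\tau(H)\ge c(\pi-H)\ \text{ if }\tau>0,\qquad D_\tau(H)\ge c(\pi-H)\ \text{ if }\tau<\tfrac12 .\]
\end{lemma}
\begin{proof}
We treat both claims together, with these parameters:
\[
\begin{array}{l|cccc}
 & a & b & R & g=R+b-2a\\\hline
\text{smoothing} & r & \rho_\tau & \rho_\tau & 2\tau(1-r)\\
\text{discretizing} & \rho_\tau & r & 1 & (1-2\tau)(1-r)
\end{array}
\]
In both cases $g$ is at least a positive constant, depending on $\tau$, times $\theta^2$. We will choose a large constant $M$ and then a small constant $c_0$, both depending only on $\tau$. Put $\eps=(\pi-H)/10$ and $\eta=c_0\eps$, and assume $\theta\le\eta/6$. Suppose that a rule with lookahead $H$ has error at most $\eta/2$.

A smoothing rule is given a discrete chain. We let $\g$ be its output, and call every point of $\g$ a station. A discretizing rule is given a chain of radius $a$. We let $\g$ be its output rounded by Lemma~\ref{lem:round}, and keep the stations of the discrete output. In both cases $\g$ is $b$-admissible and follows a chain of radius $a$ with error at most $\eta$. Across a gap between stations its centers move by at most $6\ell\le\eta$.

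\emph{The adversary.}
Let $\sigma_j$ be the first station reached at or after the moment $u=2\eps$ of arc $j$. Put
\[\hat p_j=\max\{p(\sigma_j),-2K\eta\}.\]
Choose $\beta_j$ with $|\beta_j-M\hat p_j|\le\theta$, subject to one more condition. When smoothing, $T_j$ must be a multiple of $\theta$. When discretizing, $A(\sigma_j)+\lambda_j$ must be a vertex of the right circle at $\sigma_j$ (in frame $j$). Either condition allows values of $\beta_j$ spaced $\theta$ apart.

This is a legitimate inductive definition. Between $u=2\eps$ and $u=3\eps$ the output advances by more than $\eps/2>3\ell$. So $\sigma_j$ and the heading there are known at $u=3\eps$. By then the rule has seen the input only up to $u=\pi-7\eps+O(\theta)$, and this part is the same for all choices of $\beta_j\in[-\eps,\eps]$ and of later arcs. Lemma~\ref{lem:follow}(2), applied to any such continuation, gives $|\hat p_j|\le2K\eta$. Thus indeed $|\beta_j|\le\eps$ for small $c_0$.

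\emph{One center per arc.}
Let $\sigma_j'$ be the first station, from $\sigma_j$ on, with $p\ge-2K\eta$. By Lemma~\ref{lem:follow}(2) it comes no later than the first station at or after the top. Let $A_j$ be the center there, with coordinates $(q_j,p_j)$ in frame $j$. If $\sigma'_j=\sigma_j$, then $p_j=\hat p_j$. Otherwise $\hat p_j=-2K\eta\le p_j\le-K\eta$. In both cases $|p_j|\le|\hat p_j|$ and $p_j\hat p_j\ge\hat p_j^2/2$. Therefore
\begin{equation}\label{eq:feedback}
p_j\beta_j\ \ge\ \tfrac M2\hat p_j^2-\theta|\hat p_j|\ \ge\ \tfrac M4\hat p_j^2-\theta^2/M .
\end{equation}

\emph{Consecutive centers keep apart.}
Let $j\ge1$. Between $\sigma'_j$ and $\sigma'_{j+1}$ we have, in frame $j$,
\[2\eps-O(\eta)\le\psi\le T_j+O(\eta).\]
Within an angle $\pi/4$ of the two ends of arc $j$, this follows from Lemma~\ref{lem:follow}(3), used in frames $j$ and $j+1$, together with part (1). Elsewhere part (1) suffices. For small $c_0$ this interval has length at most $\pi-\eps/2\le\pi-3\theta$. Each edge direction of a discrete output on this stretch is within $\theta$ of the interval. So Lemma~\ref{lem:apart} gives
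\begin{equation}\label{eq:apart}
|A_{j+1}-A_j-R\lambda_j|\ge b,
\end{equation}
by part (1) when smoothing, and by part (2) when discretizing with $\sigma'_j=\sigma_j$. In the remaining case part (1) gives \eqref{eq:apart} with $R$ decreased by $1-r$, and there $1-r\le\theta^2\le\hat p_j^2$.

\emph{The drift.}
The vector in \eqref{eq:apart} has the positive component
\[q_{j+1}-q_j\cos\beta_j-p_j\sin\beta_j+b-g\]
along $\lambda_j$. Its other component $Y$ satisfies $|Y|\le|p_{j+1}|+|p_j|+|q_j\beta_j|$. Since $\sqrt{b^2-Y^2}\ge b-Y^2/b$ and $|p_j|,|q_j|=O(\sqrt\eta)$, in all cases
\[q_{j+1}-q_j\ge g+p_j\beta_j-O(\hat p_j^2+\hat p_{j+1}^2+\sqrt\eta\,\beta_j^2).\]
By \eqref{eq:feedback}, for an absolute constant $C$,
\[q_{j+1}-q_j\ge g+\tfrac M4\hat p_j^2-\theta^2/M-C\bigl(\hat p_j^2+\hat p_{j+1}^2+\sqrt\eta\,(M^2\hat p_j^2+\theta^2)\bigr).\]
Choose $M\ge12C$ with $\theta^2/M\le g/4$. Then choose $c_0$ so small that also $\sqrt\eta M^2\le1$ and $C\sqrt\eta\,\theta^2\le g/4$. The quantity $q_j+C\hat p_j^2$ now grows by at least $g/2$ with every arc. But it is bounded, a contradiction.
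\end{proof}

\subsection{Seeing everything still leaves an error}
\begin{lemma}\label{lem:offline}
For $0<\tau\le1$ we have $S_\tau(\infty)\ge\tau\ell/2-2(1-r)$.
\end{lemma}
\begin{proof}
Put $b=\rho_\tau$ and $s=\sin\frac\theta4$. For even $n$, take the discrete chain with all $T_j=\pi$. Its centers lie on a line $\Gamma$. For odd $n$, take $T_j=\pi+(-1)^j\theta/2$. The centers then go around a circle $\Gamma$ of radius $r/s$, advancing by the angle $\theta/2$ each time.

If the claim fails, some $b$-admissible $\g$ follows the underlying chain with error at most $\eta$, where $\eta\ge1-r$ and $\mu:=\eta+1-r<\tau\ell/2$. Using $\ell/2\le2s$ and $1-r=2s^2$, we get
\begin{equation}\label{eq:mu}
r+\mu s<b,\qquad r^2+\mu^2<r^2+\tau^2(1-r^2)\le b^2 .
\end{equation}
In the part of $\g$ matched to $\frac\pi4\le u\le\frac{3\pi}4$ on arc $j$, take a point farthest from $\Gamma$. It is interior to that part, its distance from $\Gamma$ is within $\eta$ of $r$, and its normal is normal to $\Gamma$. So the center $A_j$ there is within $\mu$ of $\Gamma$. By Lemma~\ref{lem:follow}(1), $|A_j-c_j|=O(\sqrt\eta)$, and the headings between consecutive such points span $\pi/2+O(\sqrt\eta)$. Thus $|A_{j+1}-A_j|\ge2b$ by Lemma~\ref{lem:apart}(1).

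For even $n$, each step of the $A_j$ advances along $\Gamma$ by at least $2\sqrt{b^2-\mu^2}>2r$.

For odd $n$, consider two points at signed distances $y,y'\in[-\mu,\mu]$ from $\Gamma$ that subtend an angle at most $\theta/2$ at its center. Their squared distance is at most $(y-y')^2+4(r+ys)(r+y's)$. This is convex in each variable, so it is at most $4\max\{(r+\mu s)^2,r^2+\mu^2\}$, which is below $4b^2$ by \eqref{eq:mu}. So each step of the $A_j$ subtends more than $\theta/2$, by an amount independent of $j$.

In both cases the $A_j$ outrun the $c_j$, contradicting $|A_j-c_j|=O(\sqrt\eta)$.
\end{proof}

\section{``Freedom'' of smooth paths}\label{sec:freedom}
Scaling an $r$-admissible path by $1/r$ makes it admissible. The copy drifts from the original at a rate of at most $1-r\le\theta^2/8$ per unit of its length. We cancel this drift by occasional modifications.

\begin{definition}
A finite admissible path \emph{absorbs} a vector $w$ at \emph{cost} $d$ if, within Fr\'echet distance $d$ of it, there is an admissible path with the same initial point, the same initial and final headings, and the final point moved by $w$.
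\end{definition}

If a subpath absorbs $w$ at cost $d$, so does the whole path: translate the remainder by $w$.

\subsection{Loose pieces}
Let $m=9h$ be small. A subpath of length $m$ is a \emph{loose piece} if its end headings differ by at most $m/2$.

\begin{lemma}\label{lem:loose}
Let an admissible path have $k\ge2$ non-overlapping loose pieces, each starting within an angle $\alpha\le\pi/4$ of one of the two horizontal directions. There is an absolute constant $C$ such that the path absorbs every $w$ with
\[|w|\le h,\qquad |w_y|+(\tan\alpha+Cm)|w_x|\le(k-\tfrac32)h^2\]
at cost $h+|w|+O(kh(\alpha+h))$.
\end{lemma}
\begin{proof}
Consider a piece heading to the right, with initial heading $\f_0$. It is a graph over an interval of length $X_0=m\cos\f_0+O(m^2)$. A graph is admissible exactly when $z=\sin\f$ is a 1-Lipschitz function of $x$. The end values satisfy $|z_1-z_0|\le\frac m2\cos\f_0+O(m^2)$, so $X_0-|z_1-z_0|>m/3$.

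Hence the piece can be replaced by a graph of any width $X$ within $m/3$ of $X_0$, with the same end headings. The possible rises $\int z/\sqrt{1-z^2}\,dx$ form an interval. The largest comes from the tent function with peak $z_*=(z_0+z_1+X)/2$, and equals
\[\sqrt{1-z_0^2}+\sqrt{1-z_1^2}-2\sqrt{1-z_*^2}.\]
Its derivative in $X$ is $\tan\f_0+O(m)$, and its second derivative is at least $1/2$. The smallest rise is symmetric, and so are pieces heading to the left.

Thus piece $i$ can absorb any $(x,y)$ with $|x|\le3h$ and $f_i^-(x)\le y\le f_i^+(x)$, where
\[f_i^-(0)\le0\le f_i^+(0),\qquad |(f_i^\pm)'|\le\tan\alpha+Cm,\qquad \pm(f_i^\pm)''\ge\tfrac12 .\]
For $|t|\le h$ let $(x_1,\dots,x_k)=t\,(1,-2,2,\dots,\mp2,\pm1)+(0,\dots,0,w_x)$. For $k=2$ the first vector is $t(1,-1)$. Then $\sum x_i=w_x$, and the functions $F^\pm(t)=\sum f_i^\pm(x_i)$ satisfy $\pm(F^\pm)''\ge2k-3$. So
\[\max\{F^+(h),F^+(-h)\}\ge(k-\tfrac32)h^2-(\tan\alpha+Cm)|w_x|\ge|w_y|,\]
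and likewise $F^-$ takes a value at most $-|w_y|$. The union of the intervals $[F^-(t),F^+(t)]$ is connected, so it contains $w_y$.

Match each piece to its replacement affinely in $x$. The horizontal displacement is at most $h+|w|$, since this bounds the partial sums of the $x_i$. Each piece contributes at most $|x_i|\tan\alpha+O(m^2)$ to the vertical displacement.
\end{proof}

\subsection{Half a turn is enough}
\begin{lemma}\label{lem:tight}
An admissible path of length $\pi+11m$ with no loose piece absorbs every $w$ with $|w|\le m^2/2$ at cost $O(m)$.
\end{lemma}
\begin{proof}
By continuity and symmetry we may assume $\f(s+m)-\f(s)>m/2$ for all $s$. Cut the path into pieces of length $m$ and a shorter remainder. Call the pieces other than the first four and last four \emph{inner}. Their total length is at least $\pi+2m$. Note that we may insert a straight segment in the direction of any heading that the path attains.

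Suppose the heading increases by at least $\pi+m$ over the inner pieces. After a rotation, all headings in $[-\frac{\pi+m}2,\frac{\pi+m}2]$ occur. The two extreme unit vectors add up to $(-2\sin\frac m2,0)$. Together with $(1,0)$ and $(0,\pm1)$, they express $w$ with non-negative coefficients of sum $O(|w|/m)=O(m)$. Insert these segments.

Otherwise, let the heading increase by $m-\mu_i$ on inner piece $I_i$. Then $0\le\mu_i<m/2$ and $\sum\mu_i>m$. Choose inner pieces whose $\mu_i$ add up to some $\mu\in[m,2m]$, and replace each by a left arc of radius 1 and length $m-\mu_i$. Each replacement moves the endpoint by $-\int_{I_i}(1-\f')e(\f)\,ds$. It remains to insert, for each chosen piece, the vector
\[v_i=\int_{I_i}(1-\f')\bigl(e(\f)+w/\mu\bigr)\,ds .\]
Here $1-\f'\ge0$ and $|w/\mu|\le m/2$. So $|v_i|\le2\mu_i$, and the direction of a non-zero $v_i$ is within $2m$ of the initial heading of $I_i$. The modified path attains this direction, because the heading increases by more than $2m$ over the first four pieces and over the last four. The replaced pieces have length $m$, and all the translations total $O(m)$.
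\end{proof}

\begin{lemma}\label{lem:widen}
There is a rule with lookahead $\pi+O(\ell)$ and error $O(\ell)$ that turns $r$-admissible paths into admissible paths.
\end{lemma}
\begin{proof}
Put $m=32\theta$ and $W=\pi+11m$. Call a subpath \emph{flexible} if it absorbs every $w$ with $|w|\le m^2/500$ at cost $C_1m$, where $C_1$ is a large absolute constant.

Every admissible path of length $2W$ contains a flexible subpath of length at most $W+m$. If some subpath of length $W$ has no loose piece, this is Lemma~\ref{lem:tight}. Otherwise take a loose piece in the first half, and another within the next length $W$. Some line is within $\pi/4$ of both initial tangent lines, and Lemma~\ref{lem:loose} applies with $k=2$.

Let $\g$ be the input scaled by $1/r$ about its initial point. The output follows translates of $\g$; its \emph{offset} is its position minus that of the input. At arclengths of $\g$ that are multiples of $m$, unless a modification is under way, test whether the next length $W+2m$ is flexible. If so, let it absorb the negative of the offset that would otherwise be reached at its end. The offset is then reset to zero at intervals of at most $4W$. So the vector to be absorbed always has length at most $4W(1-r)\le2\theta^2\le m^2/500$, as required.
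\end{proof}

\subsection{Serpentines are the worst case}
A \emph{serpentine} is a smooth path made of alternating unit half-circles with collinear centers. The next lemma is proved in Appendix~\ref{app}.

\begin{lemma}\label{lem:regular}
Let $\g_i$ be admissible paths of length $L$ whose headings converge uniformly to those of $\g$, and let $w_i\to0$. Unless $\g$ is part of a serpentine, $\g_i$ absorbs $w_i$ at cost $O(|w_i|)$ for all large $i$, with a constant independent of $i$.
\end{lemma}

\begin{lemma}\label{lem:half}
There is a rule with unlimited lookahead and error at most $(\frac12+o(1))\ell$ that turns $r$-admissible paths into admissible paths.
\end{lemma}
\begin{proof}
Fix an integer $k\ge3$ and cut the scaled input into parts of length $k\pi$. Let each part absorb $w=-(1-r)v$, where $v$ is its chord. This resets the offset after each part, and the drift within a part is $O(k\theta^2)$. We claim that for large $n$ every part can do this at cost $\frac\ell2\sqrt{k/(k-2.6)}$. Letting $k\to\infty$ then proves the lemma.

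If the claim fails, take counterexamples $\g_i$ with $n\to\infty$. By Arzel\`a--Ascoli we may assume that their headings $\f_i$ converge uniformly. Since $|w|=O(k\theta^2)$, Lemma~\ref{lem:regular} shows that the limit is part of a serpentine. Make its line of centers vertical. It advances exactly $2k$ along this line, so $|w_y|=(2k+o(1))(1-r)=(k+o(1))\ell^2/4$.

The limit has at least $k-1$ interior inflection points. Each is a strict local extremum of the heading, with a horizontal tangent. For large $i$, take an extremum $s^*$ of $\f_i$ over a fixed small neighborhood of such a point. The function $\f_i(s+m)-\f_i(s)$ has a zero in $[s^*-m,s^*]$, which gives a loose piece.

So for any $m\to0$, Lemma~\ref{lem:loose} applies with $k-1$ pieces and $\alpha=o(1)$. Its hypothesis holds for some $h$ with $(k-\frac52)h^2=(k+o(1))\ell^2/4$, and the cost is $(1+o(1))h$. This contradicts the choice of $\g_i$.
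\end{proof}

\section{The price of conversion}\label{sec:main}
In both theorems $\tau\in[0,1]$ is fixed and $n$ is sufficiently large. Constants may depend on $\tau$, but not on $H$ or $n$.

\begin{theorem}[Discretizing]\label{thm:D}\leavevmode
\begin{enumerate}
\item If $\tau\ge\frac12$, then $D_\tau(H)\le\frac{1-r}2=O(\ell^2)$ already for some $H=O(\ell)$.
\item If $\tau<\frac12$, there is $C$ such that $D_\tau(H)=\Theta(\pi-H)$ for $0\le H\le\pi-C\ell$. For larger $H$ we have $D_\tau(H)=O(\ell)$.
\end{enumerate}
\end{theorem}

\begin{theorem}[Smoothing]\label{thm:S}\leavevmode
\begin{enumerate}
\item $S_0(H)=O(\ell^2)$ already for some $H=O(\ell)$.
\item If $\tau>0$, then $S_\tau(H)=\Theta(\ell+\max\{\pi-H,0\})$ for all $0\le H\le\infty$.
\item $S_1(\infty)=(\frac12+o(1))\ell$ as $n\to\infty$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of both theorems]
The first parts are Lemmas~\ref{lem:tube} and~\ref{lem:round}. All lower bounds follow from Lemmas~\ref{lem:adversary} and~\ref{lem:offline}. The upper bound on $S_1(\infty)$ follows from Lemmas~\ref{lem:round} and~\ref{lem:half}.

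For the remaining upper bounds, smooth by applying Lemma~\ref{lem:round} and then Lemma~\ref{lem:widen}. Discretize by applying Lemma~\ref{lem:widen} and then Lemma~\ref{lem:tube}. Both rules have error $O(\ell)$ and lookahead $H_0=\pi+O(\ell)$. For the first, this uses the speed bound in Lemma~\ref{lem:round}. For the second, the intermediate path stays within $O(\ell)$ of the input, so it covers any length $O(\ell)$ in time $O(\ell)$.

Translate the output to start at the initial point of the input, which at most doubles the error. If $H<H_0$, wait there for time $H_0-H$ and then run the rule with this delay. The lookahead becomes $H$, and the error grows by at most $H_0-H$.
\end{proof}

\begin{corollary}
There is an absolute $c>0$ with the following property. For fixed $H<\pi$, all large $n$ and every turning radius $b>0$, at least one of the two conversions between discrete and $b$-admissible paths has error at least $c(\pi-H)$ under every rule with lookahead $H$.
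\end{corollary}
\begin{proof}
If $b\ge\rho_{1/4}$, smoothing has error at least $S_{1/4}(H)$. If $b\le\rho_{1/4}$, discretizing has error at least $D_{1/4}(H)$.
\end{proof}

\section{Conclusion}
For rules that see less than half a turn, a discrete circle has two effective radii. It can imitate smooth turns down to the mean of its inradius and circumradius, but it can be imitated only by turns as tight as its inradius. The gap is of order $\theta^2$, yet along a winding path it accumulates to a constant.

Our rules control position only. They do not prescribe end configurations or bound length, so they do not replace the lemma of \cite{ekp} in its proof of Dubins' theorem. We have not determined $D_\tau(H)$ for $\tau<\frac12$ and $H\ge\pi$ beyond the bound $O(\ell)$. Also, our adversary watches the output, which leaves open how well randomized rules can do on a fixed input.

\begin{thebibliography}{99}\setlength{\itemsep}{0pt}
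\bibitem{acg} E.~Arias-Castro and T.~Le Gouic. Unconstrained and curvature-constrained shortest-path distances and their approximation. arXiv:1706.09441, 2017.
\bibitem{bcl} J.-D. Boissonnat, A.~C\'er\'ezo, and J.~Leblond. Shortest paths of bounded curvature in the plane. \emph{J. Intell. Robotic Syst.}, 11:5--20, 1994.
\bibitem{dubins} L.~E. Dubins. On curves of minimal length with a constraint on average curvature, and with prescribed initial and terminal positions and tangents. \emph{Amer. J. Math.}, 79:497--516, 1957.
\bibitem{ekp} S.~Eriksson-Bique, D.~Kirkpatrick, and V.~Polishchuk. Discrete Dubins paths. arXiv:1211.2365, 2012.
\bibitem{ii} H.~Imai and M.~Iri. An optimal algorithm for approximating a piecewise linear function. \emph{J. Inform. Process.}, 9:159--162, 1986.
\bibitem{dps} P.~Pastorelli, S.~Dagnino, E.~Saccon, M.~Frego, and L.~Palopoli. Fast shortest path polyline smoothing with $G^1$ continuity and bounded curvature. \emph{IEEE Robotics and Automation Letters}, 2025. arXiv:2409.09816.
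\bibitem{sz1} N.~C. Saldanha and P.~Z\"uhlke. Components of spaces of curves with constrained curvature on flat surfaces. arXiv:1312.1675, 2013.
\bibitem{sz2} N.~C. Saldanha and P.~Z\"uhlke. Homotopy type of spaces of curves with constrained curvature on flat surfaces. arXiv:1410.8590, 2014.
\bibitem{suri} S.~Suri. A linear time algorithm for minimum link paths inside a simple polygon. \emph{Comput. Vision Graph. Image Process.}, 35:99--110, 1986.
\bibitem{st} H.~J. Sussmann and G.~Tang. Shortest paths for the Reeds--Shepp car: a worked out example of the use of geometric techniques in nonlinear optimal control. Report SYCON-91-10, Rutgers University, 1991.
\bibitem{xy} X.~Xue and S.~Z. Yong. Robust tracking of curvature-constrained paths for uncertain Dubins systems. arXiv:2605.26043, 2026.
\end{thebibliography}

\appendix
\section{Proof of Lemma~\ref{lem:regular}}\label{app}
Let $\f_i\to\f$ be the headings. A \emph{control} is a pair $(\kappa,v)$ of bounded measurable functions on $[0,L]$ with $|\kappa|\le v$. The controls form a convex cone. A control generates a path with speed $v$ and heading $\psi(s)=\f(0)+\int_0^s\kappa$, which is admissible if $v\ge1/2$. The path $\g$ comes from $(\f',1)$.

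Call a control \emph{balanced} if $\int(\kappa-\f')=0$. The first-order change of the endpoint is the affine map
\[E(\kappa,v)=\int_0^L\bigl((v-1)e(\f)+(\psi-\f)e^\perp(\f)\bigr)\,ds .\]
The image of the balanced controls is convex and contains 0.

\paragraph{Zero is interior to the image}
Choose three balanced controls whose images form a triangle with 0 inside. Balance each for $\g_i$ by adding a constant $o(1)$ to $\kappa$, and its absolute value to $v$. For large $i$ their images $E_1,E_2,E_3$, under the map belonging to $\g_i$, still surround a fixed disk about 0. So every $z\in\mathbb R^2$ can be written as $\sum t_jE_j$, with $t_j\ge0$ continuous in $z$ and $t_j=O(|z|)$.

For small $z$, mix the three controls with weights $t_j$, giving the remaining weight to $(\f_i',1)$. The resulting path is admissible, has the end headings of $\g_i$, and stays within $O(|z|)$ of it. Its endpoint is moved by a continuous function $\Phi(z)=z+O(|z|^2)$, uniformly in $i$. For large $i$, the map $z\mapsto z+w_i-\Phi(z)$ sends the disk $|z|\le2|w_i|$ into itself. Brouwer's theorem gives a point of this disk with $\Phi(z)=w_i$, as required.

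\paragraph{Zero is on the boundary}
After a rotation, the first coordinate of $E$ is non-negative on balanced controls. Let $y$ be the second coordinate of $\g$, so $y'=\sin\f$. Integration by parts shows that
\[\Lambda(\kappa,v)=\int_0^L\bigl((v-1)\cos\f+(\kappa-\f')y\bigr)\,ds\]
is non-negative on balanced controls.

Over all controls, the points $(\int(\kappa-\f'),\Lambda)$ form a convex set that contains the origin and misses the negative vertical axis. A line separating the set from this half-axis passes through the origin. It is not vertical, since the first coordinate takes both signs. So, after adding a constant to $y$, we have $\Lambda\ge0$ for all controls:
\[\int_0^L(v\cos\f+\kappa y)\,ds\ \ge\ \int_0^L(\cos\f+\f'y)\,ds .\]
As the controls form a cone, the left side is always non-negative and the right side is at most 0. The first fact gives $\cos\f\ge|y|$. The second then gives $\cos\f=|y|=-\f'y$ almost everywhere.

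Where $y=0$ the tangent is vertical, so the zeros of $y$ are isolated crossings. Between them $\f'=-\operatorname{sign}y$, and $\g$ is a unit arc centered on the line $y=0$. Thus $\g$ is part of a serpentine.\qed

\end{document}
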